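# Combinatorial bandit prediction with an approximation algorithm and regret independent of the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the conversion of an offline α-approximation algorithm for a combinatorial minimization problem into a bandit algorithm. Known conversions explore with one barycentric spanner and have regret of order $T^{2/3}$ after $T$ trials. We show that recomputing the spanner on a few restrictions of the decision set gives $(\alpha+\epsilon)$-regret that is polynomial in the dimension and independent of $T$. No relaxation is needed, and the whole method runs in polynomial time for covering, ranking and clustering problems. Under standard complexity assumptions, its dependence $1/\epsilon^2$ on $\epsilon$ has the optimal exponent, and preprocessing cannot replace the recomputation.

## 1. Introduction

In many repeated tasks a player selects a combinatorial object, such as a ranking, a clustering or a cover, and learns only its total cost. Let $C\subset\mathbb R^n_+$ be a finite decision set. Each trial $t=1,\dots,T$ proceeds as follows.

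1. The adversary fixes a loss vector $s_t\in\mathbb R^n_+$ with $c^\top s_t\le D$ for all $c\in C$. It may use the past, but not the player's current random choice.
2. The player selects $c_t\in C$ without seeing $s_t$.
3. The player suffers and observes $l_t=c_t^\top s_t$.

Performance at a ratio $\alpha\ge1$ is measured by

$$\alpha\text{-regret}=\mathbb E\Big[\sum_{t=1}^T l_t-\alpha\min_{c\in C}\sum_{t=1}^T c^\top s_t\Big].$$

A generic way to obtain a player is to convert an offline α-approximation algorithm. Kakade, Kalai and Ligett [11] did so with α-regret $O(T^{2/3})$, given a barycentric spanner of $C$. Garber [7] and Hazan et al. [9] reduced the number of offline calls and kept this rate. Nagaura, Hatano and Takimoto [13] assumed that the offline algorithm is based on a linear relaxation. After computing a β-barycentric spanner, their algorithm takes $\mathrm{poly}(n,1/\epsilon)$ time per trial and has $(\alpha+\epsilon)$-regret $O((\alpha+\epsilon)\beta nDT^{2/3})$. They asked whether $T^{2/3}$ can be lowered to $\sqrt T$.

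We remove $T$ from this bound. For example, for $C\subset\{0,1\}^n$ and spanners of size $O(n)$, Theorem 4.1 gives

$$(\alpha+\epsilon)\text{-regret}=O\big(\alpha^2\beta^2n^6D/\epsilon^2\big)\qquad\text{for all }T.$$

Any approximation algorithm may be used, and the work per trial does not depend on $T$.

We need one thing that earlier conversions do not. The spanner computation is repeated a few times during the game, on sets of the form $\{c\in C:c\le u\}$. For 0/1 decisions, such a set is the same instance with some elements forbidden. As in earlier work, spanner computations are counted separately, since they can be hard in general. They take polynomial time for covering, ranking and clustering problems (Proposition 1). Some additional ability is necessary: unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no preprocessing with output of polynomial size lets an efficient player improve the exponent $2/3$ on all decision sets (Theorem 4.3).

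**Table 1** Results for 0/1 decisions. The regret and call columns show only the dependence on $T$.

| | ratio | regret | offline calls | spanners |
|---|---|---|---|---|
| Kakade et al. [11] | $\alpha$ | $O(T^{2/3})$ | $\mathrm{poly}(T)$ per trial | 1 |
| Garber [7] | $\alpha$ | $O(T^{2/3})$ | $O(T\log T)$ in total | 1 |
| Hazan et al. [9] | $\alpha$ | $O(T^{2/3})$ | $\tilde O(T^{2/3})$ in total | 1 |
| Nagaura et al. [13] (relaxation) | $\alpha+\epsilon$ | $O(T^{2/3})$ | $O(1)$ per trial | 1 |
| Theorem 4.2, $k=1$ | $\alpha+\epsilon$ | $O(T^{4/9})$ | $O(1)$ per trial | $n+1$ |
| Theorem 4.1 | $\alpha+\epsilon$ | $O(1)$ | $O(1)$ per trial | $O(n\log\log T)$ |

The obstacle is that the spanner may be far more expensive than the best decision, so the slack $\epsilon$ does not pay for exploration. We would like to forbid the expensive coordinates, but the feedback need not determine the loss of any single coordinate. We therefore use the certificates returned by failed rounding attempts as prices, and forbid a coordinate once its total price is large. If this removes the best decision, that decision has already been charged enough to pay for all play until the next restart.

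**Other related work**

Lykouris, Sridharan and Tardos [12] obtain approximate regret and small-loss bounds under graph and semi-bandit feedback, building on the freezing of bad arms by Allenberg et al. [1]. Our rule for forbidding coordinates is a form of freezing. Ito et al. [10] prove small-loss bounds for linear bandits with an exact optimization oracle. For reward maximization, Quinn and Aggarwal [14] obtain regret independent of $T$ at any slightly weakened factor, also with an inverse square dependence on the slack. As noted in [12], rewards differ from losses here: exploring with small probability forfeits only a small fraction of the optimal reward, but may cost arbitrarily more than the optimal loss.

Our rounding routine is a version of metarounding [4, 6] and of the separation-or-decomposition oracle of [9], implemented by the method of Garg and Könemann [8]. Correcting an infeasible iterate along the returned certificate goes back to [11]. Schedules with $O(\log\log T)$ epochs appear in [5].

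## 2. Preliminaries

### 2.1 Notations

We write $x(i)$ for the $i$th entry of a vector, $e_i$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. Vector inequalities hold entrywise, and $\|\cdot\|$ is the Euclidean norm. The indicator of a statement $P$ is $[P]$. In the upper bounds, real operations, including $\exp$, take unit time.

We assume that every nonzero entry of a decision lies in $[1,\kappa]$ for a known $\kappa$. Every finite set has this form after scaling. Put

$$K=1+n\,(1+\lfloor\log_2\kappa\rfloor),$$

so that $K=n+1$ for 0/1 decisions. For $\epsilon\in(0,1]$, put

$$\bar\alpha=\alpha+\frac\epsilon2,\qquad \delta=\frac{\epsilon}{2\bar\alpha},\qquad\text{so that}\quad(1+\delta)\bar\alpha=\alpha+\epsilon .$$

### 2.2 Definitions

**Definition 2.1** (Approximation algorithm). An α-approximation algorithm $\mathcal A$ maps each $w\in\mathbb R^n_+$ to $\mathcal A(w)\in C$ with $\mathcal A(w)^\top w\le\alpha\min_{c\in C}c^\top w$.

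**Definition 2.2** (β-barycentric spanner [2]). Let $\beta\ge1$. A matrix $Q=(q_1,\dots,q_d)$ with columns in a set $C'$ is a β-spanner of $C'$ if every $c\in C'$ equals $Q\lambda$ for some $\lambda\in[-\beta,\beta]^d$.

Columns may be dependent or repeated. Every nonempty finite subset of $\mathbb R^n$ has a 1-spanner with $d=n$ [2].

**Definition 2.3** (Spanner routine). Let $C[u]=\{c\in C:c\le u\}$. Given $u\in\mathbb R^n_+$, a spanner routine returns a β-spanner of $C[u]$ with $d$ columns, or reports that $C[u]$ is empty.

## 3. Algorithm

We divide all losses by $D$, so that $D=1$ in the algorithm and its analysis. The first ingredient either rounds a vector or certifies that it is too cheap.

**Lemma 3.1.** *There is a deterministic routine $\mathrm{Round}$ that, given $b\in\mathbb R^n$, returns one of the following:*

1. *a distribution on $C$ whose mean is at most $(1+\delta)b$;*
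2. *a vector $w\in\mathbb R^n_+$ with $b^\top w<\alpha\min_{c\in C}c^\top w$.*

*It calls $\mathcal A$ at most $O(n\delta^{-2}\log 2n)$ times, with $O(n)$ further operations per call.*

*Proof.* If some $b(i)<0$, return $e_i$. Otherwise let $I=\{i:b(i)>0\}$, $\eta=\delta/2$ and $\tau_0=\eta^{-2}\ln 2n$. Start with $y=0\in\mathbb R^n$ and $\tau=0$. While $\tau<\tau_0$, set

$$\Psi=\sum_{i\in I}e^{\eta y(i)/b(i)},\qquad w(i)=\begin{cases}e^{\eta y(i)/b(i)}/b(i)&i\in I,\\ \Psi+1&i\notin I,\end{cases}\qquad c=\mathcal A(w).$$

Note that $b^\top w=\Psi$. If $c^\top w>\Psi$, return $w$, which satisfies item 2. Otherwise $c$ vanishes outside $I$, because its nonzero entries are at least 1. Take the largest $\mu\le1$ with $\mu c\le b$, add $\mu c$ to $y$, and add $\mu$ to $\tau$.

For $x\in[0,1]$ we have $e^{\eta x}\le1+(\eta+\eta^2)x$. An update therefore raises $\Psi$ by at most $(\eta+\eta^2)\mu\,c^\top w\le(\eta+\eta^2)\mu\Psi$. Hence $\Psi\le ne^{(\eta+\eta^2)\tau}$ at all times, and

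$$y(i)/b(i)\le\eta^{-1}\ln n+(1+\eta)\tau\qquad(i\in I).$$

Once $\tau\ge\tau_0$, this gives $y/\tau\le(1+\delta)b$. We return the decisions found, each with probability $\mu/\tau$.

Every update raises $\tau+\sum_{i\in I}y(i)/b(i)$ by at least 1. Since $\tau\le\tau_0+1$, the last display bounds this quantity by $O(n\tau_0)$. □

The game is divided into epochs. Within an epoch, the algorithm keeps caps $u$, a spanner $Q$ of $C[u]$, and a coefficient vector $z\in\mathbb R^d$. It tries to round $pQz$, where $p$ is the probability of exploring each column. When rounding fails, it spends the trial on correcting $z$ and adds the certificate to a price vector $W$. A coordinate with a large price has its cap halved.

**Algorithm 1** One epoch with parameter $p\in(0,1/d]$

1. Set $h=(\bar\alpha\beta/p)^2$, $u=\kappa\mathbf 1$, $W=0$, $V=0$ and $z=0$. Let $Q$ be the spanner of $C$, which is computed once for all epochs.
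2. In each trial $t$, put $b_t=pQz$ and run $\mathrm{Round}(b_t)$.
   - (a) *Regular trial.* If a distribution is returned, choose each index $j\le d$ with probability $p$. If $j$ is chosen, play $q_j$ and subtract $l_t$ from $z(j)$. With the remaining probability $1-dp$, play a sample from the distribution.
   - (b) *Correction.* If a vector is returned, scale it to a vector $w_t$ with $\|Q^\top w_t\|_1=1$, and play $q_1$. Then:
     - (i) Add $Q^\top w_t$ to $z$.
     - (ii) Add $b_t^\top w_t$ to $V$. If $V\ge\alpha h$, end the epoch.
     - (iii) Add $w_t$ to $W$. For each $i$ with $u(i)W(i)\ge2h$, set $W(i)=0$ and halve $u(i)$. Replace any cap below 1 by 0.
     - (iv) If $u$ has changed, call the spanner routine. If $C[u]$ is empty, end the epoch. Otherwise replace $Q$ and set $z=0$.

The scaling in (b) is possible. If $Q^\top w=0$, then $b_t^\top w=0=q_1^\top w$, which contradicts the strict inequality in Lemma 3.1. Note also that $h\ge1$.

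A *stage* is a maximal run of trials in one epoch that start with the same caps. Each cap takes at most $1+\lfloor\log_2\kappa\rfloor$ positive values. An epoch thus makes at most $K-1$ spanner calls and has at most $K$ stages. A *plain epoch* omits steps (ii)–(iv), so it consists of one stage that never ends. All statements below include stages and epochs cut short by the end of the game.

Let $\mathbb E_t$ denote expectation conditional on the past and on $s_t$. We first analyze one stage.

**Lemma 3.2.** *Fix $\theta\in\{-2,2\}$ at the start of a stage. There are bounded random variables $Y_t$ with $\mathbb E_tY_t=0$ such that the following holds on every outcome and for all $c\in C$ simultaneously. If $S$ is the stage, $u$ its cap vector and $S_0\subseteq S$ its set of corrections, then*

$$\begin{aligned}\sum_{t\in S}\Big(\frac{l_t}{1+\delta}-\bar\alpha c^\top s_t\Big)\le{}&\sum_{t\in S}Y_t+5dh+(2-\theta)dp|S|\\&+\sum_{t\in S_0}\Big(\frac{b_t^\top w_t-\bar\alpha[c\le u]\,c^\top w_t}{p}+\theta+\frac32\Big).\end{aligned}$$

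*Proof.* In a regular trial let $g_t=Q^\top s_t\in[0,1]^d$, and let $\hat g_t$ be the vector subtracted from $z$. Then

$$\mathbb E_t\hat g_t=pg_t,\qquad \mathbb E_t\|\hat g_t-pg_t\|^2\le\mathbb E_t\|\hat g_t\|^2\le p\|g_t\|_1 .$$

Let $\xi$ be the running sum of $\hat g_t-pg_t$ over the regular trials of the stage. Define

$$\Phi=\tfrac12\|z+\theta\mathbf 1\|^2+\tfrac12\|\xi\|^2,\qquad X_t=\frac{l_t}{1+\delta}+\Delta_t\Phi,$$

where $\Delta_t\Phi$ is the change in trial $t$, before any reset of $z$.

In a regular trial $pz^\top g_t=b_t^\top s_t$, so

$$\mathbb E_t\Delta_t\Phi\le-b_t^\top s_t+(1-\theta)p\|g_t\|_1 .$$

Lemma 3.1 and the nonnegativity of losses give $\mathbb E_tl_t\le(1+\delta)b_t^\top s_t+p\|g_t\|_1$. Hence $\mathbb E_tX_t\le(2-\theta)dp$. Put $Y_t=X_t-\mathbb E_tX_t$.

In a correction, $Q^\top w_t$ is a probability vector and $l_t\le1$. Hence

$$X_t\le1+(z+\theta\mathbf 1)^\top Q^\top w_t+\frac12=\frac{b_t^\top w_t}{p}+\theta+\frac32 .$$

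Put $Y_t=0$. Initially $\Phi=2d\le2dh$, so summation yields

$$\sum_{t\in S}\frac{l_t}{1+\delta}\le\sum_{t\in S}Y_t+2dh-\Phi_{\rm end}+(2-\theta)dp|S|+\sum_{t\in S_0}\Big(\frac{b_t^\top w_t}{p}+\theta+\frac32\Big).\tag{1}$$

If $c\notin C[u]$, the claim follows from $\Phi_{\rm end}\ge0$ and $c^\top s_t\ge0$.

Otherwise write $c=Q\lambda$ with $\lambda\in[-\beta,\beta]^d$, and put $\lambda'=\bar\alpha\lambda/p\in[-\sqrt h,\sqrt h]^d$. At the end of the stage,

$$z+\xi=Q^\top\Big(\sum_{t\in S_0}w_t-p\sum_{t\in S\setminus S_0}s_t\Big).$$

Consequently

$$\begin{aligned}\frac{\bar\alpha}{p}\sum_{t\in S_0}c^\top w_t-\bar\alpha\sum_{t\in S}c^\top s_t&\le\lambda'^\top(z+\theta\mathbf 1)+\lambda'^\top\xi-\theta\lambda'^\top\mathbf 1\\&\le\Phi_{\rm end}+\|\lambda'\|^2+2d\sqrt h\;\le\;\Phi_{\rm end}+3dh .\end{aligned}$$

Adding this to (1) proves the claim. □

Now consider an epoch that is not plain. Let $G(c)$ be the sum of $c^\top w_t$ over those corrections of the epoch that start with $c\in C[u]$. This is the charge to $c$ mentioned in the introduction.

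**Lemma 3.3.** *The epoch has at most $3dKh$ corrections. Every $c\in C$ satisfies $V\le\alpha G(c)+\alpha$. If the epoch has ended, then also $G(c)\ge h$ for every $c\in C$.*

*Proof.* In a correction, give coordinate $i$ the share $(Q\mathbf 1)(i)\,w_t(i)$. The shares are nonnegative and sum to 1. Since $Q\mathbf 1\le du$, the share of $i$ is at most $d\,u(i)w_t(i)$.

Fix $i$ and a positive value of $u(i)$, and consider the corrections that start with this value. By the test in (iii), all but the last of them give $i$ a total share below $2dh$. There are $K-1$ such pairs of a coordinate and a value. The number of corrections is therefore at most $(K-1)(2dh+1)\le3dKh$.

Suppose that $c$ is never removed from $C[u]$. Lemma 3.1 gives $V\le\alpha G(c)$. The epoch can end only through $V\ge\alpha h$, and then $G(c)\ge h$.

Suppose instead that $c$ is removed by lowering the cap of coordinate $i$. Just before that step, $c(i)>u(i)/2$. This also holds when the new cap is replaced by 0, since then $u(i)/2<1\le c(i)$. All corrections so far count toward $G(c)$, so $G(c)\ge c(i)W(i)\ge h$. Each increment of $V$ is below $\alpha q_1^\top w_t\le\alpha$. By (ii), $V\le\alpha h+\alpha\le\alpha G(c)+\alpha$. □

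Together, these lemmas show that a finished epoch earns a negative term.

**Lemma 3.4.** *Let $E$ be an epoch that is not plain, and take $\theta=2$. On every outcome and for all $c\in C$,*

$$\sum_{t\in E}\Big(\frac{l_t}{1+\delta}-\bar\alpha c^\top s_t\Big)\le\sum_{t\in E}Y_t+16dKh-\frac{\epsilon h}{2p}\,[E\text{ has ended}].$$

*Proof.* Sum Lemma 3.2 over the stages, and use the bound on the number of corrections. The left side is at most

$$\sum_{t\in E}Y_t+5dKh+\frac72\cdot3dKh+\frac{V-\bar\alpha G(c)}{p}.$$

By Lemma 3.3,

$$V-\bar\alpha G(c)\le\alpha-\frac\epsilon2G(c)\le\alpha-\frac{\epsilon h}2\,[E\text{ has ended}].$$

Finally, $\alpha/p\le\sqrt h\le dKh/2$ because $K\ge2$. □

## 4. Main Results

Given $r_1\ge1$, we run epoch $e=1,2,\dots$ with

$$p_e=\frac{\epsilon}{32\,dK\,r_e},\qquad r_{e+1}=r_e^{3/2}.\tag{2}$$

**Theorem 4.1.** *With $r_1=2$, for every adaptive adversary and every $T$,*

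$$(\alpha+\epsilon)\text{-regret}=O\Big(\frac{\alpha^2\beta^2d^3K^3D}{\epsilon^2}\Big).$$

*The algorithm does not need to know $T$. In the first $T\ge4$ trials it calls the spanner routine $O(K\log\log T)$ times. Apart from these calls, each trial uses $O(n\alpha^2\epsilon^{-2}\log2n)$ calls to $\mathcal A$ and $O(nd+n^2\alpha^2\epsilon^{-2}\log 2n)$ other operations.*

*Proof.* Let $R=2^{14}\bar\alpha^2\beta^2d^3K^3/\epsilon^2$. By (2), the value $h_e$ of $h$ in epoch $e$ satisfies

$$16dKh_e=Rr_e^2,\qquad\frac{\epsilon h_e}{2p_e}=Rr_e^3=Rr_{e+1}^2 .$$

Thus the negative term of each finished epoch in Lemma 3.4 cancels the positive term of the next. Summing over the epochs gives

$$\frac1{1+\delta}\sum_{t=1}^Tl_t-\bar\alpha\min_{c\in C}\sum_{t=1}^Tc^\top s_t\le\sum_{t=1}^TY_t+Rr_1^2.\tag{3}$$

We may take the minimum here because the $Y_t$ do not depend on $c$. Take expectations, multiply by $1+\delta$, and restore the scale $D$. The regret is at most $4(1+\delta)RD$.

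Each term of $G(c)$ has the form $\lambda^\top Q^\top w_t\le\beta$. By Lemma 3.3, a finished epoch $e$ therefore lasts at least $h_e/\beta\ge r_e^2$ trials. Since $r_e=2^{(3/2)^{e-1}}$, only $O(\log\log T)$ epochs begin by trial $T$. Each makes at most $K-1$ spanner calls. The cost per trial follows from Lemma 3.1. □

A fixed number of spanners already gives a rate below $\sqrt T$.

**Theorem 4.2.** *Let $T$ and an integer $k\ge0$ be given, and put*

$$R_0=\alpha^2\beta^2d^3K^3/\epsilon^2,\qquad F_0=d(\alpha\beta T)^{2/3},\qquad\omega=(2/3)^k.$$

*There is an algorithm with the same cost per trial that computes at most $1+k(K-1)$ spanners. Its $(\alpha+\epsilon)$-regret is $O(F_0D)$ for $k=0$, and*

$$O\big((R_0+R_0^{1-\omega}F_0^{\omega})D\big)\qquad\text{for }k\ge1.$$

*The exponent of $T$ is thus $(2/3)^{k+1}$.*

*Proof.* Run $k$ epochs according to (2), followed by a plain epoch with $p=(\bar\alpha\beta)^{2/3}T^{-1/3}$. Apply Lemma 3.2 to the plain epoch with $\theta=-2$. Every correction term is negative by Lemma 3.1. Apart from its $Y_t$, this epoch contributes at most

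$$5dh+4dpT=9d(\bar\alpha\beta T)^{2/3}=:F.$$

If this $p$ exceeds $1/d$, then $T<F$, and playing any fixed decision instead gives the same bound with $Y_t=0$. This settles $k=0$.

For $k\ge1$, choose $r_1=\max\{1,F/R\}^{\omega/2}$. Then $F\le Rr_{k+1}^2$, so the cancellation that led to (3) still holds. Finally, $Rr_1^2=\max\{R,R^{1-\omega}F^\omega\}$. □

The case $k=0$, $d=n$ implies the regret bound of [13] with one spanner and no relaxation.

**Remark 1** (Exact ratio). Suppose that an upper bound $L$ on the total loss of the best decision is known. The α-regret exceeds the $(\alpha+\epsilon)$-regret by at most $\epsilon L$. With $\epsilon=\min\{1,(\alpha^2\beta^2d^3K^3D/L)^{1/3}\}$, Theorem 4.1 gives

$$\alpha\text{-regret}=O\big((\alpha\beta)^{2/3}dKD^{1/3}L^{2/3}+\alpha^2\beta^2d^3K^3D\big).$$

So $L$ takes the place of $T$ in the rate of [7, 9, 11].

**Remark 2** (Unknown ratio). The algorithm of [13] need not know α. In its setting, where $\mathcal A(w)^\top w$ is at most α times the optimum of a known relaxation, we can also dispense with α. Run our algorithm with a guess $\hat\alpha=1$ and slack $\epsilon/2$. Whenever an answer of $\mathcal A$ costs more than $\hat\alpha$ times the relaxed optimum, add $\epsilon/2$ to $\hat\alpha$ and restart.

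The guess stays below $\alpha+\epsilon/2$. Our proofs use the ratio only at queried vectors, so (3) holds for each run with its own parameters. Summing over the runs multiplies the bounds of Theorem 4.1 by $O(\alpha/\epsilon)$.

The last theorem gives two limits on further improvement. Call a randomized player *efficient* if its total time is polynomial in $n$, $T$, $1/\epsilon$ and the bit length of the feedback. The proof is in the appendix.

**Theorem 4.3.** *Fix $\chi\in(0,2/3)$.*

*(a) There is a class of 0/1 decision sets with a polynomial-time 1-approximation algorithm and a polynomial-time spanner routine, with $d,\beta=O(n)$, for which the following holds. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient player has $(1+\epsilon)$-regret at most $\mathrm{poly}(n)D(\epsilon^{-2+\chi}+T^{2/3-\chi})$ for all $\epsilon$ and $T$.*

*(b) There is a sequence of 0/1 decision sets with a polynomial-time 6-approximation algorithm, based on a linear relaxation of polynomial size with auxiliary variables, for which the following holds for every constant $\gamma\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient player has γ-regret at most $\mathrm{poly}(n)DT^{2/3-\chi}$ for all $T$, even with $\mathrm{poly}(n)$ bits of arbitrary advice about the decision set.*

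## 5. Concluding Remarks

Recomputing the spanner on restricted decision sets lowers the $(\alpha+\epsilon)$-regret from order $T^{2/3}$ to a quantity independent of $T$, for every approximation algorithm. The exponent of $1/\epsilon$ is optimal for efficient players unless $\mathrm{NP}=\mathrm{RP}$. We do not claim that the factor $d^3K^3$ is optimal. Part of it comes from discarding $z$ whenever the spanner changes, and finding the right dependence on the dimension remains open.

## Appendix

We first give spanner routines for three standard families. For 0/1 decisions it suffices to treat $u\in\{0,1\}^n$.

**Proposition 1.** *The following sets have polynomial-time spanner routines with $d=n+1$.*

1. *Covering problems, with $\beta=n$: $C\subset\{0,1\}^n$ is closed upward and has a polynomial-time membership test. Examples are set cover, Steiner forest and multicut.*
2. *Rankings, with $\beta=1$: there is a coordinate for each ordered pair $(i,j)$ of distinct items, equal to 1 when $i$ precedes $j$. The offline problem is weighted feedback arc set.*
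3. *Partitions, with $\beta=n$: each pair of items has one coordinate for "together" and one for "apart". The offline problem is weighted correlation clustering.*

*Proof.* (1) The set $C[u]$ is nonempty exactly when $u\in C$. In that case return $u$ and every $u-e_i$ that lies in $C$. If $c\in C[u]$ and $c(i)<u(i)$, upward closure gives $u-e_i\in C$. Moreover,

$$c=u+\sum_{i:\,c(i)<u(i)}\big((u-e_i)-u\big).\tag{4}$$

(2) The zeros of $u$ force precedences. If these contain a cycle, $C[u]$ is empty. Otherwise $C[u]$ is the set of linear extensions of a partial order. For an incomparable pair $i,j$, list the items strictly below $i$ or $j$, then $i,j$, then the rest, respecting the order within each group. This gives an extension $c_{ij}$, and swapping $i,j$ gives an extension $c_{ji}$. Return all of these and one further extension $c_0$. Any $c\in C[u]$ equals $c_0$ plus one term $\pm(c_{ij}-c_{ji})$ for each pair on which $c$ and $c_0$ disagree.

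(3) The zeros of $u$ force pairs together or apart. Let $c_0$ be the partition into the connected components of the pairs forced together. If a component contains a pair forced apart, $C[u]$ is empty. Otherwise return $c_0$ and every feasible partition $c_{AB}$ obtained by merging two components $A,B$. Any $c\in C[u]$ equals $c_0+\sum(c_{AB}-c_0)$, summed over the pairs of components that share a cluster of $c$. □

We turn to Theorem 4.3. Let φ be a 3-CNF formula on $m\ge3$ variables. For any vector $v$, write $\langle v\rangle=(v,\mathbf 1-v)$. For an assignment $v\in\{0,1\}^m$, this marks its true literals. Let $\pi_i=e_i+e_{m+i}$ mark both literals of variable $i$.

Decisions will have the form $(x,y)\in\{0,1\}^{2m}\times\{0,1\}^{n-2m}$. A decision is *winning* if $x=\langle v\rangle$ for some $v$ satisfying φ. It is *idle* if $x=\pi_i$ for some $i$. Every other decision is a *probe*.

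**Proposition 2.** *Let $a\in\{0,1\}^{n-2m}$ and $\tau\ge0$. Suppose that $a^\top y\ge\tau$ for all decisions, that $a^\top y\ge\tau+1$ for all probes, and that some winning decision $c^*=(\langle v^*\rangle,y^*)$ has $a^\top y^*=\tau$. For an integer $N\ge1$, put $T=8mN^3$.*

*There is a feedback simulator that uses only $m,a,N$, runs in expected time $\mathrm{poly}(n,N)$, and has the following property for each $\gamma\ge1$. If a player selects a winning decision within $T$ simulated trials with probability below $1/4$, then on some fixed loss sequence with $D=2n$ its γ-regret is at least*

$$N^2/2-(\gamma-1)\tau T.$$

*Proof.* Put $\rho=1/(8mN)$, $B=n!/\rho$, and $\psi(j)=\max\{0,B-|j-B|\}$ for $j\in\mathbb Z$. Then $Z=\sum_j\psi(j)^2\ge2B^3/3$. Let $\nu_1,\nu_2,\dots$ be independent, with $\nu_t=j/B$ with probability $\psi(j)^2/Z$. These variables lie in $[0,2]$ and have mean 1. Rejection sampling generates them in expected polynomial time.

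The real game uses

$$s_t=\big(\rho(\mathbf 1-\langle v^*\rangle),\ \nu_ta\big).$$

The loss of $(x,y)$ is $\rho f+\nu_ta^\top y\le2n$, where $f\in\{0,\dots,m\}$ counts the literals in $x$ that are false under $v^*$. The simulator returns $\rho+\nu_ta^\top y$.

For idle decisions $f=1$, so the two feedback laws agree. For a probe, they differ by shifting the index $j$ by the integer $\Delta=(f-1)\,n!/(a^\top y)$, and $|\Delta|\le m\rho B$. A unit shift moves $\psi$ by $\sqrt{2B}$ in Euclidean norm. The Hellinger affinity $\sum\sqrt{PP'}$ of the two laws $P,P'$ is therefore at least

$$1-\frac{2B\Delta^2}{2Z}\ge1-\frac{3}{128N^2}.$$

Stop both games when a winning decision is selected (before its feedback), after the $N^2$th probe, or after trial $T$, whichever comes first. Condition on the player's random bits. By backward induction over the trials, the stopped transcripts have affinity at least $(1-3/(128N^2))^{N^2}\ge1-3/128$. Their total variation distance is then at most $\sqrt{3/64}<1/4$. Hence, with probability at least $1/2$, the real game contains $N^2$ probes or $T$ non-winning decisions.

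Given the decision played in a trial, its expected loss exceeds that of $c^*$ by $\rho f+a^\top y-\tau$. This is always nonnegative. It is at least $\rho$ for an idle decision and at least 1 for a probe. Since $\rho T=N^2$, the expected total excess is at least $N^2/2$. The expected total loss of $c^*$ is $\tau T$. Averaging over the noise gives a fixed loss sequence as claimed. □

*Proof of Theorem 4.3(a).* Given φ, let $n=4m$ and let $C$ consist of three types of decisions:

- I: $(\pi_i,\langle v\rangle)$, for all $i$ and all assignments $v$;
- II: $(\langle v\rangle,\langle v\rangle)$, for all $v$ satisfying φ;
- III: $(x,y)$, where $x$ is arbitrary and $y$ contains a literal of every variable and both literals of some variable.

*Offline algorithm.* Nonnegative costs are easy to minimize over types I and III. For type II, let $v^0$ choose the cheaper first-block literal of each variable, and test the assignments within Hamming distance 1 of $v^0$. Any other assignment $v$ uses the dearer first-block literal of two variables $i,i'$. Its first block then costs at least as much as the cheaper of $\pi_i$ and $\pi_{i'}$, so a decision of type I is at least as good. The best candidate is thus optimal.

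*Spanner routine.* Let $u=(u^1,u^2)$. If $u^2$ contains no literal of some variable, then $C[u]$ is empty. Otherwise call a variable *free* if $u^2$ contains both its literals.

With at least two free variables, return $u$ and all $u-e_i$ of type III. Every $c\in C[u]$ differs from $u$ only in the first block and in literals of free variables, so (4) applies.

With at most one free variable, $C[u]$ has at most $2m+2$ decisions of types I and II, and we list them. If exactly one variable is free, we add $u$ and the vectors $u-e_i$ for $i$ in the support of $u^1$. These represent the decisions of type III by (4). In all cases $d=n+3$ and $\beta=n$ suffice.

*Reduction.* If φ is satisfiable, Proposition 2 applies with $a=\mathbf 1$ and $\tau=m$. For $\epsilon=1/(32m^2N)$ and $\gamma=1+\epsilon$, its lower bound is $N^2/4$. The supposed regret bound is at most $\mathrm{poly}(n)N^{2-\chi}$, which is smaller for a suitable $N=\mathrm{poly}(n)$. The simulated player must therefore output a satisfying assignment with probability at least $1/4$. Truncating the simulation and verifying the assignment puts 3-SAT in RP. □

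*Proof of Theorem 4.3(b).* List all $M=O(m^3)$ clauses with at most three literals, and identify a formula with its indicator $r\in\{0,1\}^M$. Let $C_m$ contain every $(\pi_i,\langle r\rangle)$, and every $(\langle v\rangle,\langle r\rangle)$ such that $v$ satisfies $r$. This set depends only on $m$.

*Offline algorithm.* Let $P_0$ be the convex hull of the decisions of the first kind, which is a simplex times a cube. Let $P_1$ consist of the points $(\langle v\rangle,\langle r\rangle)$ with $v\in[0,1]^m$ and $r\in[0,1]^M$ such that the literal values of each clause $j$ sum to at least $r(j)$. The convex hull of two polytopes with linear descriptions of polynomial size has such a description with auxiliary variables [3]. We use $\mathrm{conv}(P_0\cup P_1)\supset C_m$ as the relaxation.

An optimum is attained at a vertex of $P_0$, which is a decision, or at a point of $P_1$. In the second case, round $r$ to a nearest 0/1 vector $\hat r$. If some $v(i)\in[1/6,5/6]$, output $(\pi_i,\langle\hat r\rangle)$. Otherwise round $v$ to the nearest $\hat v$ and output $(\langle\hat v\rangle,\langle\hat r\rangle)$. This is a decision, because a clause $j$ violated by $\hat v$ has $r(j)<1/2$. In both cases the output is entrywise at most 6 times the relaxed point.

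*Reduction.* For a satisfiable φ with indicator $r_\varphi$, take $a=\mathbf 1-\langle r_\varphi\rangle$ and $\tau=0$. A probe has $r\ne r_\varphi$, so Proposition 2 applies with lower bound $N^2/2$. The supposed regret bound is at most $\mathrm{poly}(n)N^{2-3\chi}$, which is smaller for a suitable $N=\mathrm{poly}(n)$. As in (a), the simulation finds a satisfying assignment with constant probability. The advice depends only on $m$, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. □
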